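\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE \bf Corner Pinning in Time-Optimal Path Planning:\\ Spurious Minima That Survive Mesh Refinement, and a Linear Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-optimal motions around polytopic obstacles are commonly computed by direct multiple shooting with one separating hyperplane per grid node. We prove that this transcription is inconsistent for local solvers, although it is a smooth nonlinear program. If a regular optimal motion touches $m\ge1$ corners, the transcription with $N$ intervals has at least a constant times $N^m$ local minimizers. Each is optimal in a ball whose radius does not depend on $N$, and their final times fill a fixed interval above the optimum as $N\to\infty$. In an explicit example they fill the whole half-line. The limits satisfy all of Pontryagin's conditions except constancy of the Hamiltonian. Rounding the corners restores this condition exactly when the ratio of radius to step size tends to infinity. We show that a linear bound on the change of the hyperplane between nodes also restores it, for arbitrary contact patterns and without altering the obstacle. The modified problem remains suitable for feasible sequential linear programming.
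\end{abstract}

\section{Introduction}
We study what a local solver computes when it is applied to a discretized time-optimal motion planning problem. In normalized time $s\in[0,1]$, the problem reads
\begin{subequations}\label{ocp}
\begin{align}
\min_{T,x,u}\ T\quad\mathrm{s.t.}\quad &x'=Tf(x,u),\quad u\in\U,\quad x\in\X,\label{ocpa}\\
&x(0)=\bar x_0,\quad x(1)=\bar x_f,\label{ocpb}\\
&p(x)\notin\operatorname{int}O .\label{ocpc}
\end{align}
\end{subequations}
Here $p(x)\in\R^{n_p}$ is the position of a load. The obstacle $O$ consists of the points within $\ell_1$ distance $r>0$ of a polytope $K$, so $O$ is a polytope too. Direct multiple shooting \cite{Bock} with separating hyperplanes gives the Nonlinear Program (NLP)
\begin{subequations}\label{nlp}
\begin{align}
\min_{T,x_i,u_i,a_i}\ &T\\
\mathrm{s.t.}\quad &x_0=\bar x_0,\quad x_N=\bar x_f,\\
&x_{i+1}=\Phi(x_i,u_i,\tfrac TN),\ u_i\in\U, &&0\le i<N,\\
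&x_i\in\X,\quad \|a_i\|_\infty\le1, &&0<i<N,\\
&a_i^\top p(x_i)-\sigma_K(a_i)\ge r, &&0<i<N,\label{sep}
\end{align}
\end{subequations}
where $\Phi$ is the flow of $f$ and $\sigma_K$ is the support function of $K$. With one offset variable per hyperplane, \eqref{sep} becomes a finite set of smooth constraints.

In \cite{Kiessling}, Kiessling et al.\ use this obstacle model for an overhead crane and solve the NLP by Feasible Sequential Linear Programming (FSLP). Building on \cite{Wright}, they obtain that limit points of FSLP are KKT points of the NLP or violate a constraint qualification. The recent planner in \cite{Shi} has a guarantee of the same kind. The user, however, wants a solution of \eqref{ocp}. Such guarantees serve that purpose only if local solutions of the NLP approach local solutions, or at least extremals, of \eqref{ocp} on fine grids.

Positive results of this type are known for smooth state constraints \cite{Polak,Dontchev}. For polytopic obstacles, node-wise formulations such as \cite{Zhang} are known to cut corners between nodes. This error vanishes with the step size, and it can be prevented by separating a whole shooting interval from the obstacle \cite{Guthrie,Shi}. It is also known that assigning waypoints to nodes in advance destroys time optimality \cite{Foehn}, but \eqref{nlp} makes no such assignment. The closest negative results concern discontinuous dynamics. There, fixed grids produce wrong sensitivities and spurious solutions unless the step size is small relative to a smoothing parameter \cite{Stewart,Nurkanovic}.

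We show that corners cause such a failure even for a double integrator. Two consecutive nodes settle on the two facets of a corner and lock the fraction of the horizon at which it is passed. We call this \emph{pinning}. Our results are the following.
\begin{itemize}
\item Limits of stationary points of \eqref{nlp} satisfy Pontryagin's conditions with a Hamiltonian that may jump (Theorem~\ref{th:limit}). Under a sufficient condition that allows such jumps, the converse holds, even with local minimizers (Theorem~\ref{th:pin}).
\item Every regular optimal motion with $m$ corner contacts is surrounded by order $N^m$ local minimizers of \eqref{nlp}, whose excess times do not tend to zero (Theorem~\ref{th:main}). Globally, the excess can be arbitrarily large (Theorem~\ref{th:example}).
\item Corners rounded with radius $\rho_N\to0$ give a consistent scheme if $N\rho_N\to\infty$, and this is sharp (Theorem~\ref{th:round}).
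\item The linear constraints
\begin{equation}\label{slew}
\|a_{i+1}-a_i\|_\infty\le\kappa_N,\qquad 0<i<N-1,
\end{equation}
with $\kappa_N\to0$ and $N\kappa_N\to\infty$ give a consistent scheme for the exact polytope (Theorem~\ref{th:slew}). In the regular case, it approximates the optimal time to order $\kappa_N/N$ (Theorem~\ref{th:rate}).
\end{itemize}
Hyperplanes that vary continuously in time appear in spline-based planning \cite{Mercy}. To our knowledge, neither the persistence of pinning nor its removal by \eqref{slew} has been shown before.

Section~\ref{sec:limits} identifies the limits of stationary points, and Section~\ref{sec:pin} constructs the spurious minimizers. The two remedies are analyzed in Section~\ref{sec:remedy}. Section~\ref{sec:examples} treats two examples in closed form, and Section~\ref{sec:conclusion} concludes.

\section{Limits of Stationary Points}\label{sec:limits}
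After fixing the setting, we compare the optimality conditions of \eqref{ocp} and \eqref{nlp} and pass to the limit.

\subsection{Notation \& Preliminaries}
The Euclidean norm is $|\cdot|$, and $h=T/N$. The sets $\U$ and $\X=\{x\mid Cx\le b\}$ are compact polytopes with nonempty interior. We assume $f(x,u)=f_0(x)+F(x)u$, where $f_0,F,p$ are $C^2$ and $F$ has full column rank on $\X$. After a cutoff away from $\X$, $f_0$ and $F$ have compact support. We also assume $p'(x)F(x)=0$, so the velocity $v(x):=p'(x)f_0(x)$ of the load does not depend on $u$. The crane dynamics in \cite{Kiessling} are of this type. The states $\bar x_0\ne\bar x_f$ lie in $\operatorname{int}\X$, and their positions lie outside $O$.

Unlike \cite{Kiessling}, we integrate exactly, impose the boundary conditions without slacks, and do not bound the hyperplane offsets. Finitely many obstacles are allowed. Each has its own hyperplanes and multipliers, their contributions are summed, and we suppress the obstacle index.

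A \emph{motion} is a pair $z=(T,x)$ with $T\ge0$, $x(0)=\bar x_0$ and $x'=Tf(x,u)$ for a measurable $u$ with values in $\U$. We use the distance $|T-\tilde T|+\max_s|x(s)-\tilde x(s)|$. Closed bounded sets of motions are compact, by the Arzel\`a--Ascoli theorem and weak$^*$ compactness of the controls. A motion is \emph{feasible} if it satisfies \eqref{ocp}; its control is then unique. A \emph{grid motion} has a control that is constant on each cell $(i/N,(i+1)/N)$. For it we write $x_i=x(i/N)$ and $p_i=p(x_i)$. Averaging the control of a motion over the cells gives grid motions that converge to it.

Let $\A=[-1,1]^{n_p}$. For a rounding radius $\rho\ge0$, put
\[
c_\rho(a,p):=a^\top p-\sigma_K(a)-r-\rho|a|,\qquad c:=c_0 .
\]
The \emph{clearance} $D(p):=\max_{a\in\A}c(a,p)$ is the $\ell_1$ distance from $p$ to $K$ minus $r$. Note that $\sigma_O(a)=\sigma_K(a)+r\|a\|_\infty$. Hence, if $a\in\A$ and $c_\rho(a,p)\ge0$, then $n=a/|a|$ satisfies
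\begin{equation}\label{unit}
n^\top p\ge\sigma_O(n)+\rho .
\end{equation}
Here $|a|\ge r/\operatorname{dist}(p,K)$ is bounded away from zero. Conversely, if a unit vector $n$ satisfies \eqref{unit}, then $c_\rho(n/\|n\|_\infty,p)\ge0$. So these constraints describe avoidance of the interior of $O_\rho:=\{p\mid\operatorname{dist}(p,O)\le\rho\}$.

We write $\mathrm P_N(\rho,\kappa)$ for \eqref{nlp} with \eqref{sep} replaced by $c_\rho(a_i,p_i)\ge0$ and with \eqref{slew} added for $\kappa\in(0,\infty]$. The original transcription is $\mathrm P_N(0,\infty)$. A sequence $(a_i)$ in $\A$ is \emph{admissible} if it satisfies \eqref{slew}. The vector of all NLP variables is $w$.

\subsection{Stationary points and extremals}
A feasible point of $\mathrm P_N(\rho,\kappa)$ is \emph{stationary} if there are $\lambda^0\ge0$, vectors $\lambda_1,\dots,\lambda_N$, and $\nu_i\ge0$, $\zeta_i\ge0$ for $0<i<N$, not all zero, such that
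\begin{subequations}\label{adj}
\begin{align}
&\lambda_i=\Phi_x^\top\lambda_{i+1}+C^\top\zeta_i-\nu_i\,p'(x_i)^\top a_i,\label{adja}\\
&\lambda_{i+1}^\top\Phi_u\,(\tilde u-u_i)\ge0\quad\forall\,\tilde u\in\U,\label{adjb}\\
&\textstyle\lambda^0+\frac1N\sum_{i=0}^{N-1}\lambda_{i+1}^\top f(x_{i+1},u_i)=0,\label{adjc}
\end{align}
\end{subequations}
with $\Phi_x,\Phi_u$ evaluated at $(x_i,u_i,h)$, and such that $\zeta_i^\top(Cx_i-b)=0$ and
\begin{equation}\label{vi}
\textstyle\sum_i\nu_i\,c_\rho(\tilde a_i,p_i)\le0\quad\text{for all admissible }(\tilde a_i).
\end{equation}
The choice $\tilde a=a$ gives $\nu_ic_\rho(a_i,p_i)=0$. These are the Fritz John conditions, with the strictly feasible convex constraints on controls and hyperplanes kept implicit. They hold at KKT points and at feasible points where the Mangasarian--Fromovitz constraint qualification fails. They therefore cover both alternatives in the convergence theorem for FSLP.

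A \emph{multiplier} of a feasible motion consists of $\lambda^0\ge0$, a vector $\lambda_f$ and nonnegative measures $\nu,\zeta$ on $[0,1]$, not all zero, together with a Borel function $a\colon[0,1]\to\A$. We require $\int(b-Cx)^\top\mathrm d\zeta=0$ and
\[
c(a,p(x))=D(p(x))=0\quad\nu\text{-a.e.}
\]
The latter says that $a$ is an outer normal of $O$ at $p(x)$ with $\|a\|_\infty=1$. We also require that the solution of
\begin{equation}\label{cadj}
\lambda(s)=\lambda_f+T\!\int_s^1\! f_x^\top\lambda+\int_{[s,1]}\!\big(C^\top\mathrm d\zeta-p'(x)^\top a\dd\nu\big)
\end{equation}
satisfies, almost everywhere,
\begin{equation}\label{pmp}
H:=\lambda^\top f(x,u)=\min_{\tilde u\in\U}\lambda^\top f(x,\tilde u),\quad \int_0^1H=-\lambda^0 .
\end{equation}
We call $a\,\nu$ the \emph{contact force}. A feasible motion with a multiplier is a \emph{weak extremal}. It is an \emph{extremal} if some multiplier has constant $H$. The latter is Pontryagin's condition for an autonomous problem with free final time; see \cite{Vinter}.

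\begin{lemma}[Drift of the Hamiltonian]\label{lem:H}
Every multiplier satisfies $\mathrm dH=a^\top v(x)\dd\nu$ in the sense of distributions on $(0,1)$.
\end{lemma}
\begin{proof}
Write $\mathrm d\lambda=-Tf_x^\top\lambda\dd s+\mathrm d\chi$ with $\mathrm d\chi=p'(x)^\top a\dd\nu-C^\top\mathrm d\zeta$. By \eqref{pmp}, for small $\tau$ and almost all $s$,
\begin{align*}
H(s+\tau)&-H(s)\le[\lambda(s+\tau)-\lambda(s)]^\top x'(s)/T\\
&+\lambda(s+\tau)^\top[f(x(s+\tau),u(s))-f(x(s),u(s))].
\end{align*}
Multiply by $\varphi/\tau$, where $\varphi\ge0$ is a test function and $\tau>0$. Integrate and let $\tau\to0$. The left side tends to $-\int\varphi'H$. By dominated convergence, the second line cancels the contribution of $-Tf_x^\top\lambda\dd s$. By Fubini's theorem, the contribution of $\chi$ is
\[
\int\varphi(s)\,\frac{(x(s)-x(s-\tau))^\top}{T\tau}\dd\chi(s)+\mathcal O(\tau).
\]
Its $\nu$-part tends to $\int\varphi\,a^\top v\dd\nu$, because $p'f=v$ for every control. Its $\zeta$-part is nonpositive, because $x(s-\tau)\in\X$ and $\zeta$ is carried by active constraints. So $-\int\varphi'H\le\int\varphi\,a^\top v\dd\nu$. For $\tau<0$ both inequalities are reversed.
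\end{proof}

A weak extremal is thus an extremal if its contact force does no work. At a corner, the normal cone contains directions that do work.

\subsection{Convergence to weak extremals}
\begin{lemma}[Limit of multipliers]\label{lem:limit}
Let grid motions converge to a feasible motion $z$ as $N\to\infty$. Let \eqref{adj} hold with $a_i\in\A$, $\lambda^0,\nu_i,\zeta_i\ge0$ and $\lambda^0+\|\lambda_N\|_1+\sum_i(\nu_i+\|\zeta_i\|_1)=1$. Suppose that
\begin{equation}\label{compl}
\begin{split}
&\textstyle\sum_i\nu_i\big(|c(a_i,p_i)|+|D(p_i)|\big)\to0,\\
&\textstyle\sum_{i,l}\zeta_{i,l}\,|(Cx_i-b)_l|\to0 .
\end{split}
\end{equation}
Then, along a subsequence, $\lambda^0$, $\lambda_N$ and the measures with masses $\nu_i$, $\nu_ia_i$, $\zeta_i$ at $i/N$ converge (weakly$^*$) to the components $\lambda^0,\lambda_f,\nu,a\nu,\zeta$ of a multiplier of $z$.
\end{lemma}
\begin{proof}
The limits exist along a subsequence and keep the normalization. The limit of the masses $\nu_ia_i$ has a density $a\in\A$ with respect to $\nu$. By \eqref{compl}, $\zeta$ is carried by active constraints, and $\nu$-a.e.\ we have $D(p(x))=0$ and $a^\top(p(x)-e)\ge r$ for every vertex $e$ of $K$. Hence $0\le c(a,p(x))\le D(p(x))=0$ holds $\nu$-a.e.

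On each cell, let $\lambda^N$ solve $\lambda'=-Tf_x^\top\lambda$ along the grid motion, with value $\lambda_{i+1}$ at the right end. By \eqref{adja}, $\lambda^N$ solves \eqref{cadj} for the discrete measures. Moreover, $\lambda_{i+1}^\top\Phi_u$ is $T$ times the integral of $(\lambda^N)^\top F$ over the cell, and $(\lambda^N)^\top f$ is constant on the cell. So \eqref{adjb} and \eqref{adjc} give
\[
\int_I(\lambda^N)^\top F\,(\tilde u-u^N)\ge0,\qquad \int_0^1(\lambda^N)^\top f=-\lambda^0
\]
for every union $I$ of cells and every $\tilde u\in\U$. By Gronwall's inequality, the $\lambda^N$ are uniformly bounded and of uniformly bounded variation. By Helly's theorem a subsequence converges pointwise, hence in $L^1$. The controls $u^N$ converge weakly$^*$ to the control of $z$. All integrands are affine in the control, so the limit satisfies \eqref{cadj} outside a countable set, and it satisfies \eqref{pmp}.
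\end{proof}

\begin{theorem}[Limits are weak extremals]\label{th:limit}
Let $\rho_N\to0$ and $N\kappa_N\to\infty$, where $\kappa_N=\infty$ is allowed. Every sequence of stationary points of $\mathrm P_N(\rho_N,\kappa_N)$ with bounded $T$ has a subsequence whose motions converge. Every such limit is a weak extremal.
\end{theorem}
\begin{proof}
Limits exist by compactness, and they are feasible because the nodes become dense. Normalize the multipliers as in Lemma~\ref{lem:limit}. Complementarity gives all of \eqref{compl} except the terms $\nu_iD(p_i)\ge0$.

Let $a^\varepsilon(p)$ maximize $c(a,p)-\frac\varepsilon2|a|^2$ over $\A$. By strong concavity this map is $1/\varepsilon$-Lipschitz, and
\begin{equation}\label{aeps}
c(a^\varepsilon(p),p)\ge D(p)-\varepsilon n_p/2 .
\end{equation}
For fixed $\varepsilon$ and large $N$, the sequence $a^\varepsilon(p_i)$ is admissible. Then \eqref{vi} gives $\limsup\sum_i\nu_iD(p_i)\le\varepsilon n_p/2$. As $\varepsilon$ is arbitrary, Lemma~\ref{lem:limit} applies.
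\end{proof}

\section{Corner Pinning}\label{sec:pin}
This section contains the main negative result. Weak extremals that are not optimal do occur as limits, even as limits of local minimizers.

\subsection{Description of the mechanism}
The following picture motivates the proofs but is not used in them. Let a load in the plane $(\xi,\eta)$ pass horizontally over the corner $\eta\le-|\xi|$ at normalized time $s$. Since only the nodes must avoid the obstacle, the path can sink by an amount proportional to $\operatorname{dist}(Ns,\mathbb Z)/N$. This adds a sawtooth to the optimal time as a function of $s$. Its amplitude tends to zero, but its slope does not. Every tooth in a fixed interval around the optimal $s$ therefore holds a local minimum. Rapidly oscillating energies trap phase boundaries in solids in the same way \cite{Abeyaratne}.

\begin{assumption}[Corner contacts]\label{as:corner}
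The feasible motion $\bar z=(\bar T,\bar x)$ touches obstacles only at times $\bar s_1<\dots<\bar s_m$, $m\ge1$, and only one obstacle at each time. The point $q_j=p(\bar x(\bar s_j))$ lies in the relative interior of a face of codimension two. The outer unit normals $n_j^\pm$ of the two adjacent facets satisfy $(n_j^-)^\top\bar v_j<0<(n_j^+)^\top\bar v_j$, where $\bar v_j=v(\bar x(\bar s_j))$.
\end{assumption}

A corner is thus a vertex in the plane or an edge in space. The unit normals at $q_j$ form a circular arc of length less than $\pi$. We parametrize it by angle as $n_j(\theta)$, $\theta\in[\theta_j^-,\theta_j^+]$, such that
\[
n_j(\theta)^\top\bar v_j=\omega_j\sin\theta,\qquad \omega_j>0,\quad\theta_j^-<0<\theta_j^+ .
\]
For angles $\theta_j^-<\alpha_j<0<\beta_j<\theta_j^+$, the \emph{gate problem} is to minimize $T$ subject to \eqref{ocpa}, \eqref{ocpb} and
\begin{equation}\label{gate}
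n_j(\theta)^\top(p(x(\bar s_j))-q_j)\ge0,\quad\theta\in\{\alpha_j,\beta_j\},\ j\le m .
\end{equation}
In this problem the passage times $\bar s=(\bar s_j)$ are frozen. We define
\begin{align*}
g_j^-(p)&:=\max\{n_j(\theta)^\top(p-q_j)\mid\theta_j^-\le\theta\le\alpha_j\},\\
g_j^+(p)&:=\max\{n_j(\theta)^\top(p-q_j)\mid\beta_j\le\theta\le\theta_j^+\}.
\end{align*}
By continuity of $v$, there are disjoint intervals $I_j$ around the $\bar s_j$ with the following property.
\begin{itemize}
\item[(M)] For all motions near $\bar z$, the function $n_j(\theta)^\top p(x(s))$ strictly decreases on $I_j$ if $\theta\le\alpha_j$, and strictly increases on $I_j$ if $\theta\ge\beta_j$.
\end{itemize}

\begin{assumption}[Optimality for frozen passage times]\label{as:gate}
For some such angles $\alpha_j,\beta_j$, the motion $\bar z$ is a strict local minimizer of the gate problem. Every multiplier of $\bar z$ has $\lambda^0>0$, and its contact force at each $\bar s_j$ is a positive multiple of some $n_j(\theta)$ with $\alpha_j<\theta<\beta_j$.
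\end{assumption}

The contact forces may do work, so $\bar z$ need not be an extremal.

\subsection{An auxiliary problem}
Let both assumptions hold and let $\rho=\rho_N\to0$. Fix a closed ball $\mathcal B$ of motions around $\bar z$ in which $\bar z$ is the only minimizer of the gate problem. For $k\in\mathbb Z^m$, let $\mathrm Q_{N,k}$ be the problem of minimizing $T$ over grid motions in $\mathcal B$ subject to $x_N=\bar x_f$, $x_i\in\X$ for $0<i<N$, and
\begin{equation}\label{aux}
g_j^-(p_{k_j})\ge\rho,\quad g_j^+(p_{k_j+1})\ge\rho,\qquad j\le m .
\end{equation}
Let $T_{N,k}$ be its value, and let $V\ge0$ be the largest violation of its scalar constraints. We call $(N,k)$ \emph{$\delta$-close} if $N\ge1/\delta$ and $\|k/N-\bar s\|_\infty\le\delta$. In this section, $o(1)$ refers to $\delta\to0$. The next proof uses a penalty argument in the spirit of \cite{McShane}.

\begin{lemma}[Mesh-independent exact penalty]\label{lem:pen}
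There are $M,\delta>0$ such that, for $\delta$-close $(N,k)$, the minimizers of $T+MV$ over grid motions in $\mathcal B$ are exactly the solutions of $\mathrm Q_{N,k}$. All of them are within $o(1)$ of $\bar z$ and satisfy \eqref{aux} with equality.
\end{lemma}
\begin{proof}
The grid motion $\hat z$ with the averaged control of $\bar z$ has final time $\bar T$ and $V(\hat z)=o(1)$.

Next, consider any sequence of grid motions in $\mathcal B$ with $\delta\to0$, $V\to0$ and $\limsup T\le\bar T$. Its accumulation points satisfy $g_j^\pm(p(x(\bar s_j)))\ge0$. This implies \eqref{gate}, because $n_j(\alpha_j)$ and $n_j(\beta_j)$ are nonnegative combinations of the two maximizing normals. Hence the sequence converges to $\bar z$.

Suppose that no pair $M,\delta$ forces $V=0$ at all minimizers. For each integer $M$, choose a $1/M$-close $(N,k)$ with $\hat z\in\mathcal B$, $MV(\hat z)\le1/M$, and a minimizer with $V>0$. It satisfies $T+MV\le\bar T+1/M$. So these minimizers tend to $\bar z$ and eventually lie in the interior of $\mathcal B$.

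Freeze the maximizing normals in $g_j^\pm$. This can only increase $V$, and it leaves $V$ unchanged at the minimizer. The violation is now a maximum of finitely many smooth functions. The multiplier rule gives \eqref{adj} with $\lambda^0=1$ and with weights of sum $M$ on the constraints that attain $V$. Here we write a weight $\mu$ on a normal $n$ as $\nu_ia_i=\mu n$ with $a_i=n/\|n\|_\infty$. Since $V>0$, the two sides of a terminal equation cannot both carry weight. Therefore
\[
\textstyle\|\lambda_N\|_1+\sum_i(\nu_i+\|\zeta_i\|_1)\ge M/\sqrt{n_p}.
\]
After normalization \eqref{compl} holds, because $V\to0$ and $p_{k_j},p_{k_j+1}\to q_j$. Lemma~\ref{lem:limit} gives a multiplier of $\bar z$ with $\lambda^0=0$, a contradiction.

Now fix a suitable $M$. The minimizers have $V=0$ and $T\le\bar T+o(1)$, so they tend to $\bar z$. Suppose that the constraint on $g_j^+$ is inactive along a sequence with $\delta\to0$. The multiplier rule and Lemma~\ref{lem:limit} then give a multiplier of $\bar z$ whose force at $\bar s_j$ is a nonnegative multiple of some $n_j(\theta)$ with $\theta\le\alpha_j$. This contradicts Assumption~\ref{as:gate}. The constraint on $g_j^-$ is treated in the same way.
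\end{proof}

\subsection{Pinned local minimizers}
\begin{theorem}[Pinning]\label{th:pin}
Let Assumptions~\ref{as:corner} and~\ref{as:gate} hold. Let $R:=\limsup N\rho_N$ satisfy
\begin{equation}\label{Rcond}
R\,(\beta_j-\alpha_j)^2<2\bar T\omega_j\min\{\sin\beta_j,\sin|\alpha_j|\}
\end{equation}
for all $j$, which is automatic if $\rho_N=0$. Then there are $\delta,\Delta,L>0$ such that, for every $\delta$-close $(N,k)$, the problem $\mathrm P_N(\rho_N,\infty)$ has a feasible point $w^{N,k}$ with final time $T_{N,k}$ and the following properties.
\begin{itemize}
\item[(a)] It minimizes $T$ over all feasible $w$ with $\|w-w^{N,k}\|_\infty\le\Delta$. It also minimizes $T$ over all feasible $w$ whose components $(T,x_i,u_i)$ are close enough to its own, whatever their hyperplanes.
\item[(b)] Let a sequence of feasible points start close enough to $w^{N,k}$, have nonincreasing $T$, and take steps of $\ell_\infty$ length at most $\Delta$. Then $T\ge T_{N,k}$ along the whole sequence.
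\item[(c)] Different $k$ give different motions. These motions are within $o(1)$ of $\bar z$, and $|T_{N,k}-T_{N,k'}|\le L\|k-k'\|_\infty/N$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: feasibility and (c).} Take any solution of $\mathrm Q_{N,k}$. Give the nodes $i\le k_j$ in $I_j$ a normal that attains $g_j^-(p_{k_j})$. Give the nodes $i>k_j$ in $I_j$ a normal that attains $g_j^+(p_{k_j+1})$. Since $\sigma_O(n_j(\theta))=n_j(\theta)^\top q_j$, property (M) shows that \eqref{unit} holds at these nodes. For all other pairs of a node and an obstacle, the clearance is bounded away from zero. So the solution extends to a feasible point $w^{N,k}$.

By (M), $g_j^+(p(x(s)))$ strictly increases on $I_j$. It equals $\rho$ at node $k_j+1$, so the motion determines $k$. A solution of $\mathrm Q_{N,k}$ violates the constraints of $\mathrm Q_{N,k'}$ by $\mathcal O(\|k-k'\|_\infty/N)$. Lemma~\ref{lem:pen} now gives (c).

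\emph{Step 2: the two nodes lie on opposite sides.} We drop the index $j$. Choose $\alpha'\in(\theta^-,\alpha)$ and $\beta'\in(\beta,\theta^+)$ such that \eqref{Rcond} still holds with $\beta'-\alpha'$ on the left. For any solution of $\mathrm Q_{N,k}$, let $\vartheta$ attain $g^-(p_k)=\rho$. Then
\begin{equation}\label{trig}
n(\theta)^\top(p_k-q)=\rho\cos(\theta-\vartheta)+t\sin(\theta-\vartheta),
\end{equation}
where $t$ is the derivative of the left side at $\vartheta$. If $\vartheta\ge\alpha'$, then $t\ge0$, and
\begin{align*}
\rho=g^+(p_{k+1})&\ge n(\beta)^\top(p_k-q)+n(\beta)^\top(p_{k+1}-p_k)\\
&\ge\rho-\tfrac\rho2(\beta-\alpha')^2+\tfrac1N\big(\bar T\omega\sin\beta-o(1)\big).
\end{align*}
This contradicts \eqref{Rcond} for small $\delta$. So every maximizer satisfies $\vartheta<\alpha'$, and hence $t\le0$. The case $\rho=t=0$ is excluded, since $\alpha$ would then be a maximizer too. By \eqref{trig},
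\begin{equation}\label{side}
n(\theta)^\top(p_k-q)\le\rho\ \ \text{for all }\theta,\ \text{strictly if }\theta\ge\alpha'.
\end{equation}
By symmetry, $n(\theta)^\top(p_{k+1}-q)\le\rho$ for all $\theta$, strictly if $\theta\le\beta'$.

\emph{Step 3: arbitrary hyperplanes near the corner.} Let $\mathcal T$ be the tangent cone of $O$ at $q$. Choose $\ell>0$ such that $O$ and $q+\mathcal T$ agree within distance $\ell$ of $q$. Let a unit vector $n$ satisfy \eqref{unit} at a point $p$ with $|p-q|<\ell$. Write $n=n_{\mathcal T}+n_{\mathcal N}$ for its Moreau decomposition into the projections on $\mathcal T$ and on the normal cone. Then $\sigma_O(n)\ge n^\top q+\ell|n_{\mathcal T}|$, and therefore
\begin{equation}\label{moreau}
n_{\mathcal N}^\top(p-q)\ge\rho+(\ell-|p-q|)\,|n_{\mathcal T}| .
\end{equation}
In particular $n_{\mathcal N}\ne0$, and $n(\theta):=n_{\mathcal N}/|n_{\mathcal N}|$ satisfies $n(\theta)^\top(p-q)\ge\rho$.

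\emph{Step 4: (a) and (b).} Let $S_\varepsilon$ be the compact set of feasible points of $\mathrm P_N(\rho,\infty)$ whose motion is feasible for $\mathrm Q_{N,k}$ and has $T\le T_{N,k}+\varepsilon$. At a point of $S_0$, \eqref{side} and \eqref{moreau} show that $a_k/|a_k|=n(\theta)$ with $\theta<\alpha'$. Likewise, $a_{k+1}$ has an angle larger than $\beta'$.

Let $\tilde w$ be feasible and within $2\Delta$ of $S_0$. The direction of $\tilde a_k$ is within $\mathcal O(\Delta)$ of a normal with angle below $\alpha'$. So is its projection on the normal cone. For small $\Delta$, independent of $N$ and $k$, this projection has an angle below $\alpha$. Step~3 gives $g^-(\tilde p_k)\ge\rho$, and in the same way $g^+(\tilde p_{k+1})\ge\rho$. The motion of $\tilde w$ is within $\mathcal O(\Delta)+o(1)$ of $\bar z$, so it lies in $\mathcal B$. Hence it is feasible for $\mathrm Q_{N,k}$, and $\tilde T\ge T_{N,k}$.

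This proves the first claim of (a). If the components $(T,x_i,u_i)$ of feasible points converge to those of $w^{N,k}$, then all their accumulation points lie in $S_0$. Since $\A$ is compact, the second claim follows.

For (b), choose $\varepsilon>0$ such that $S_\varepsilon$ lies within $\Delta$ of $S_0$. This is possible because $S_0=\bigcap_{\varepsilon>0}S_\varepsilon$. The set $S_\varepsilon$ contains all feasible points near $w^{N,k}$. By the above, a feasible step of length at most $\Delta$ that does not increase $T$ cannot leave it.
\end{proof}

By (a), these motions are local minimizers of every exact node-wise model of the obstacle, including the dual formulation of \cite{Zhang}. By (b), they trap FSLP whenever its trust-region radius stays below the mesh-independent number $\Delta$. For $\rho_N=0$ and small $\delta$ they are KKT points, since multipliers with $\lambda^0=0$ would pass to the limit as in Theorem~\ref{th:limit}. So FSLP started at $w^{N,k}$ stops there for any radius.

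\subsection{Spurious minima near an optimal motion}
\begin{assumption}[Regular optimum]\label{as:reg}
The motion $z^*=(T^*,x^*)$ is an extremal and a strict local minimizer of \eqref{ocp}, and it satisfies Assumption~\ref{as:corner}. Its multiplier is unique up to a positive factor, with $\lambda^0>0$ and a nonzero force at every contact.
\end{assumption}

Uniqueness is meant among all multipliers, with constant $H$ or not. Section~\ref{sec:regular} verifies the assumption in an example.

\begin{theorem}[Spurious minima survive refinement]\label{th:main}
Let Assumption~\ref{as:reg} hold and let $N\rho_N$ be bounded, for instance $\rho_N=0$. Then Theorem~\ref{th:pin} applies to $z^*$, and there are $\delta,\gamma>0$ with the following properties.
\begin{itemize}
\item[(a)] For large $N$, the points $w^{N,k}$ are at least $(\delta N)^m$ local minimizers of $\mathrm P_N(\rho_N,\infty)$ with distinct motions. If $k/N\to s\ne\bar s$, then $\liminf T_{N,k}>T^*$.
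\item[(b)] For every $\tau\in[T^*,T^*+\gamma]$ there are $k=k(N)$ with $T_{N,k}\to\tau$.
\item[(c)] For all but countably many $\tau$, no accumulation point of the motions in (b) is a local minimizer of \eqref{ocp}, even for the distance $|T-\tilde T|+\|u-\tilde u\|_{L^1}$. If $z^*$ is an isolated extremal and $\tau>T^*$, none is an extremal.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\beta_j=-\alpha_j=\varepsilon$ so small that \eqref{Rcond} holds. By Lemma~\ref{lem:H}, the force at $\bar s_j$ is a positive multiple of $n_j(0)$. A motion near $z^*$ that satisfies \eqref{gate} avoids the touched obstacle on each $I_j$ by (M), and it has positive clearance otherwise. So $z^*$ is a strict local minimizer of the gate problem, and Assumption~\ref{as:gate} holds.

Decrease $\delta$ until all constructed motions lie in a closed ball in which $z^*$ is the only minimizer of \eqref{ocp}. If $z^*$ is an isolated extremal, let it also be the only extremal there. For large $N$ there are at least $(2\delta N-1)^m\ge(\delta N)^m$ choices of $k$.

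Let $k/N\to s\ne\bar s$. Every accumulation point $z$ is feasible and has $g_j^+(p(x(s_j)))=0$ for all $j$. Along $z^*$, this function vanishes on $I_j$ only at $\bar s_j$. Hence $z\ne z^*$ and $T>T^*$. Compactness gives (a).

Fix one such sequence and put $\gamma=\liminf T_{N,k}-T^*$. Join $k$ by unit lattice steps to a $k'$ with $k'/N\to\bar s$, so that $T_{N,k'}\to T^*$. Each step changes the value by at most $L/N$. This gives (b).

The distance in (c) makes the feasible motions a separable metric space. Each local minimum value is the infimum of $T$ over some member of a countable base, so there are only countably many such values. The last claim follows from the choice of $\delta$.
\end{proof}

\section{Restoring Consistency}\label{sec:remedy}
We call a sequence of transcriptions \emph{consistent} if every limit of motions of stationary points, along any subsequence $N\to\infty$, is an extremal. By Theorem~\ref{th:limit} and Lemma~\ref{lem:H}, it suffices to show that the limiting contact force does no work.

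\subsection{Rounded corners}
\begin{theorem}[Sharp rounding threshold]\label{th:round}
Let $\rho_N\to0$. If $N\rho_N\to\infty$, then $\mathrm P_N(\rho_N,\infty)$ is consistent. The converse holds whenever \eqref{ocp} has an isolated extremal that satisfies Assumption~\ref{as:reg}.
\end{theorem}
\begin{proof}
If $\nu_i>0$, then \eqref{vi} gives $\max_{a\in\A}c_\rho(a,p_i)=0$. So $p_i\in\partial O_\rho$ with outer normal $n=a_i/|a_i|$, and the ball of radius $\rho$ around $p_i-\rho n$ lies in $O_\rho$. The neighboring nodes avoid its interior, which means
\[
n^\top(p_{i\pm1}-p_i)\ge-|p_{i\pm1}-p_i|^2/(2\rho).
\]
Since $p_{i\pm1}-p_i=\pm hv(x_i)+\mathcal O(h^2)$, we obtain $|a_i^\top v(x_i)|=\mathcal O(h+h/\rho)\to0$. Hence $a^\top v(x)=0$ holds $\nu$-a.e.\ in the limit. For the converse, apply Theorem~\ref{th:main} along a subsequence on which $N\rho_N$ is bounded.
\end{proof}

\subsection{Slowly turning hyperplanes}
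Rounding changes the obstacle and adds a nonlinear term. The constraints \eqref{slew} are linear and couple only neighboring nodes, so they enter the linear programs of FSLP unchanged. The next result needs no assumption on the contact set and no constraint qualification.

\begin{theorem}[Consistency for exact polytopes]\label{th:slew}
If $\kappa_N\to0$ and $N\kappa_N\to\infty$, then $\mathrm P_N(0,\kappa_N)$ is consistent.
\end{theorem}
\begin{proof}
Take the limit motion and the multiplier from Theorem~\ref{th:limit}, and fix one obstacle. The measure $\nu$ is carried by the compact contact set $Z=\{s\mid p(x(s))\in O\}\subset(0,1)$. For $\nu$-almost every $s$, the vector $a(s)$ is an outer normal, so
\[
a(s)^\top\big(p(x(s'))-p(x(s))\big)\le0\quad\text{for all }s'\in Z .
\]
Thus $a^\top v\le0$ at $s$ if $Z$ accumulates at $s$ from the right, and $a^\top v\ge0$ if it accumulates from the left. Only countably many points of $Z$ are isolated from one side, and among them only atoms of $\nu$ matter. It remains to prove $a^\top v\le0$ at atoms isolated from the right, and $a^\top v\ge0$ at atoms isolated from the left.

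Let $s$ be an atom with $(s,s_2]\cap Z=\emptyset$, where $s<s_2<1$. Take $s_1\in(0,s)$ that is not an atom. Choose $\hat a\in\A$ with $c(\hat a,p(x(s_2)))=:2\gamma>0$. Put
\[
i_1=\lceil Ns_1\rceil,\quad i_2=\lfloor Ns_2\rfloor,\quad \ell=\lceil2/\kappa_N\rceil=o(N).
\]
We delay the hyperplanes by one node and let them catch up where there is clearance. Set $\tilde a_i=a_{i-1}$ for $i_1\le i\le i_2$. Over the next $\ell$ nodes, interpolate linearly from $a_{i_2-1}$ to $\hat a$. Over the following $\ell$ nodes, interpolate linearly from $\hat a$ to $a_{i_2+2\ell}$. Keep all other $a_i$. This sequence is admissible, since $2/\ell\le\kappa_N$.

For $1\le l\le\ell$ and large $N$, concavity of $c$ in $a$ gives
\[
c(\tilde a_{i_2+l},p_{i_2+l})\ge\gamma\,l/\ell-\mathcal O\big((l+1)/N\big)\ge0 .
\]
The same bound holds on the second segment, with $l$ counted backward from $i_2+2\ell$. For $i_1\le i\le i_2$, feasibility at node $i-1$ and \eqref{slew} give
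\begin{align*}
c(a_{i-1},p_i)&\ge a_{i-1}^\top(p_i-p_{i-1})\\
&=h\big(a_i^\top v(x_i)+\mathcal O(\kappa_N+h)\big).
\end{align*}
Insert $\tilde a$ into \eqref{vi}, divide by $h$ and let $N\to\infty$. This yields $\int_{[s_1,s_2]}a^\top v\dd\nu\le0$. Letting $s_1\uparrow s$ gives $a^\top v\le0$ at $s$.

For an atom isolated from the left, reverse the order of the nodes. The shift $\tilde a_i=a_{i+1}$ then gives $a^\top v\ge0$.
\end{proof}

\subsection{Accuracy of the modified transcription}
The added constraints do not remove the true solution.

\begin{theorem}[Approximation of minimizers]\label{th:rate}
Let $\kappa_N\to0$ and $N\kappa_N\to\infty$. Let $z^*$ be a strict local minimizer of \eqref{ocp} all of whose multipliers have $\lambda^0>0$. Then, for large $N$, $\mathrm P_N(0,\kappa_N)$ has local minimizers whose motions converge to $z^*$. If $z^*$ also satisfies Assumption~\ref{as:corner} and its control has bounded variation, their final times satisfy
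\[
|T_N-T^*|=\mathcal O(\kappa_N/N).
\]
For $\kappa_N=(\log N)/N$, the error is $\mathcal O(N^{-2}\log N)$.
\end{theorem}
\begin{proof}
Let $\mathcal B$ be a closed ball around $z^*$ in which it is the only minimizer. Minimize $T+MV$ over grid motions in $\mathcal B$ and admissible $(a_i)$. Now $V$ is the largest violation of the terminal constraint, the state constraints, and the constraints $a_i^\top(p_i-e)\ge r$ for the vertices $e$ of $K$. The proof of Lemma~\ref{lem:pen} applies with three changes.
\begin{itemize}
\item The comparison point $\hat z$ gets the normals $a^\varepsilon(p_i)$ with $\varepsilon=(N\kappa_N)^{-1/2}$. They are admissible for large $N$, and $V\to0$ by \eqref{aeps}.
\item Sequences with $V\to0$ accumulate at feasible motions of \eqref{ocp}.
\item The multiplier rule shows that $(a_i)$ maximizes $\sum_i\nu_ic(\cdot,p_i)$, with $c(a_i,p_i)=-V$ if $\nu_i>0$. Also $D(p_i)\ge-V$. So \eqref{compl} follows as in Theorem~\ref{th:limit}.
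\end{itemize}
For some fixed $M$ and all large $N$, the minimizers therefore have $V=0$ and tend to $z^*$. They are local minimizers of $\mathrm P_N(0,\kappa_N)$, and all competitors satisfy
\begin{equation}\label{exact}
T+MV\ge T_N .
\end{equation}

\emph{Upper bound.} For large $\Lambda$ and $s$ near $\bar s_j$,
\begin{multline*}
n_j(\Lambda(s-\bar s_j))^\top(p(x^*(s))-q_j)\\
=T^*\omega_j(s-\bar s_j)\sin(\Lambda(s-\bar s_j))+\mathcal O((s-\bar s_j)^2)\ge0,
\end{multline*}
since the remainder is bounded independently of $\Lambda$. Away from the contacts, locally constant normals separate. The set $\{a\in\A\mid c(a,p)\ge0\}$ is convex, so a partition of unity gives a Lipschitz function $a^*$ with $c(a^*,p(x^*))\ge0$. Its samples are admissible for large $N$.

The averaged control $\hat u$ reproduces $x^*$ at the nodes up to $\mathcal O(N^{-2})$; compare \cite{Veliov}. Indeed, let $d_i$ be the variation of $u^*$ on cell $i$. The integral of $F(x^*)(\hat u-u^*)$ is $\mathcal O(d_i/N^2)$ over this cell and $\mathcal O(d_i/N)$ over any part of it. So its primitive is $\mathcal O(N^{-2})$ at the nodes and in $L^1$, and Gronwall's inequality gives the claim. Thus $V=\mathcal O(N^{-2})$, and \eqref{exact} yields $T_N\le T^*+\mathcal O(N^{-2})$.

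\emph{Lower bound.} For a motion $z$ in the interior of $\mathcal B$, let $V_\infty(z)$ be the largest violation of $x(1)=\bar x_f$, $Cx\le b$ and $D(p(x))\ge0$ over $[0,1]$. Discretize $z$ like the comparison point and pass to the limit in \eqref{exact}. This gives $T+MV_\infty(z)\ge T^*$.

We apply this to the discrete minimizer. Within a cell, $x$ and $p(x)$ differ from their linear interpolants by $\mathcal O(N^{-2})$. Let $a_t$ and $p_t$, $t\in[0,1]$, interpolate linearly between nodes $i$ and $i+1$. For each vertex $e$ of $K$,
\[
a_t^\top(p_t-e)\ge r-t(1-t)(a_{i+1}-a_i)^\top(p_{i+1}-p_i).
\]
The first and last cells have positive clearance. Hence $V_\infty=\mathcal O(\kappa_N/N)$, and $T_N\ge T^*-\mathcal O(\kappa_N/N)$.
\end{proof}

\section{Examples}\label{sec:examples}
Both examples use a point mass $\ddot p=u$ with $p=(\xi,\eta)$, written in physical time $t$. The obstacle is the square $O=\{|\xi|+|\eta+3|\le3\}$, whose top corner is the origin.

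\subsection{Arbitrarily slow local minimizers}
Let $|u_1|\le10$ and $|u_2|\le1$. Let $\X$ be given by $|\xi|\le3$, $|\eta|\le2$ and $\|\dot p\|_\infty\le4$. In $\X$, avoiding the obstacle means $\eta\ge-|\xi|$. The load moves from rest at $(-2,-1)$ to rest at $(2,-1)$. A vertical motion of duration $T$ from rest back to the same rest position rises by at most $T^2/16$, so $T\ge4$. The construction below attains this bound in the limit, so the optimal time is $4$.

\begin{theorem}[Unbounded suboptimality]\label{th:example}
For every $\tau\ge4$, the NLP \eqref{nlp} has local minimizers with $T\to\tau$ as $N\to\infty$ through multiples of four. For $\tau>4$, their limit is not an extremal. For $\tau>4\sqrt2$, the limit reaches the goal at time $4\sqrt2$ and then waits there.
\end{theorem}
\begin{proof}
If $\tau\le4\sqrt2$, let $J=N/4$ and $J\le k<2J$ with $k/N\to s$, where $s\in[\frac14,\frac12]$ solves $\frac1{16}-\frac12(\frac12-s)^2=\tau^{-2}$. Otherwise let $J=\lfloor\sqrt2N/\tau\rfloor$ and $k=J-1$.

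Let $u_2$ equal $1,-1,1$ on $J,2J,J$ consecutive cells, and $0$ afterwards. Then $\eta_i=-1+h^2Y_i$, with $Y_i=i^2/2$ for $i\le J$ and $Y_i=J^2-(2J-i)^2/2$ for $J\le i\le2J$. Define $h>0$ by $\eta_k+\eta_{k+1}=-4h$, that is,
\begin{equation}\label{hdef}
h^2(Y_k+Y_{k+1})+4h=2 .
\end{equation}
Then $Nh\to\tau$, $kh\to t_c\in[\sqrt2,2]$, and $|\dot\eta|\le Jh<2$ for large $N$.

In the limit, the horizontal motion starts at time $t_c-\frac34$. It accelerates with $u_1=8$, cruises at speed $4$, and brakes with $u_1=-8$, each for time $\frac12$. On the grid, use speed ramps of $\lceil1/(2h)\rceil$ cells. Convex combinations of two ramps that start one cell apart adjust the distances continuously. So we can arrange $\xi_k=\eta_k$ and $\xi_N=2$, and then $\xi_{k+1}=\xi_k+4h=-\eta_{k+1}$.

During the cruise, $\eta-\xi$ decreases and $\eta+\xi$ increases. Outside the cruise, the limit has positive clearance. So all nodes are feasible for large $N$. Since $|\eta_{k+1}-\eta_k|<2h$, both $\eta_k$ and $\eta_{k+1}$ are negative. Nodes $k$ and $k+1$ thus lie in the relative interiors of the left and right upper facets. Every nearby feasible point therefore satisfies
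\begin{equation}\label{cut}
\tilde\eta_k+\tilde\eta_{k+1}\ge\tilde\xi_k-\tilde\xi_{k+1}\ge-4\tilde h .
\end{equation}

We claim that $\tilde\eta_i\le-1+\tilde h^2Y_i$ for $i=k,k+1$. Consider our vertical motion with step $\tilde h$, minus $\tilde\eta$. This difference is convex on the first $J$ cells and has zero initial data, so it is nonnegative there. If $4J=N$, the same holds on the last $J$ cells, and the difference is concave in between. This proves the claim. With \eqref{cut} and \eqref{hdef} it gives $\tilde h\ge h$, so the point is a local minimizer.

Let $\tau>4$. The limit touches $O$ only at the origin, where $\dot\eta>0$. Suppose it has a multiplier with constant $H$. Since $|u_1|<10$, the costate of $\dot\xi$ vanishes. So the costate of $\xi$ vanishes before and after the cruise. It changes only through the contact force, so it is zero throughout, the force is vertical, and $\zeta=0$. By Lemma~\ref{lem:H}, the force is then zero. The costate of $\dot\eta$ is therefore affine, and it vanishes at the first two switches of $u_2$. Hence the whole multiplier vanishes, a contradiction.
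\end{proof}

By Theorem~\ref{th:slew}, the constraints \eqref{slew} exclude all of these limits with $\tau>4$.

Requiring one hyperplane to separate both end points of each interval from $O$ does not exclude them. To see this, choose $h$ and the ramps such that $p_{k+1}=0$. Use the normal $(-1,1)$ on all earlier intervals and $(1,1)$ on all later ones. At a nearby feasible point, the two normals adjacent to node $k+1$ satisfy $\tilde a^\top\tilde p_{k+1}\ge\sigma_O(\tilde a)\ge0$. The vector $(0,1)$ is a positive combination of them. Thus $\tilde\eta_{k+1}\ge0$, and again $\tilde h\ge h$.

\subsection{A regular optimal motion}\label{sec:regular}
We now exhibit an isolated extremal that satisfies Assumption~\ref{as:reg}. Let $\U$ be a regular polygon with sufficiently many vertices on the unit circle, and let $\X$ be a large box. For $|t|\le1$, put $\psi(t)=(-t,|t|-3)$, and let $u^*(t)$ maximize $\psi(t)^\top u$ over $\U$. Let $p^*(0)=0$ and $\dot p^*(0)=(2,0)$. Take the states at $t=-1$ and $t=1$ as $\bar x_0$ and $\bar x_f$. For $t\ne0$ we have $|\xi^*|\ge2|t|-t^2/2>t^2/2\ge|\eta^*|$, so Assumption~\ref{as:corner} holds.

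The costates $\dot\psi$ of $p$ and $-\psi$ of $\dot p$ define a multiplier. Its force is $(0,2)$, and its Hamiltonian is the constant $-2-\sigma_\U(\psi(0))<0$. Any other multiplier is given by a continuous $\tilde\psi$ that is affine on both halves of $[-1,1]$. On each half, $\tilde\psi=E\psi$ for a $2\times2$ matrix $E$. At every switch of $u^*$, the vector $\tilde\psi$ is a nonnegative multiple of $\psi$. For a fine polygon each half has at least three switches, so $E$ has three eigendirections and is scalar. Continuity at $t=0$ now shows that the multiplier is unique up to a positive factor.

Let $\tilde z$ be any extremal near $z^*$, possibly $z^*$ itself, and let $z$ be any feasible motion near $z^*$. For each of them, put $t=0$ at the only time where $\xi=0$; no other contact is possible. Let $z$ be defined on $[-t_1,t_2]$. By compactness and the uniqueness just shown, the suitably scaled multiplier $\tilde\psi$ of $\tilde z$ is close to $\psi$, and $\tilde\lambda^0>0$. Let $\tilde n$ be its force, and extend $\tilde\psi$ affinely. Integration by parts gives
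\begin{align*}
G&:=\int_{-t_1}^{t_2}\sigma_\U(\tilde\psi)\dd t-\Big[\tilde\psi^\top\dot p-\dot{\tilde\psi}^\top p\Big]_{-t_1}^{t_2}\\
&=\int_{-t_1}^{t_2}\big(\sigma_\U(\tilde\psi)-\tilde\psi^\top u\big)\dd t+\tilde n^\top p(0)\ \ge\ 0 .
\end{align*}
Since the boundary states are fixed, $G$ depends only on $(t_1,t_2)$. At the times belonging to $\tilde z$ it vanishes, and both partial derivatives equal $-H=\tilde\lambda^0$.

We have $\dot\psi(1)^\top\psi(1)=-1$, and symmetrically at $t=-1$. So for a fine polygon, $\sigma_\U(\tilde\psi(t))$ strictly decreases in $|t|$ near $|t|=1$. Hence $G$ is strictly concave on a neighborhood of $(1,1)$ that does not depend on $\tilde z$. It follows that $0\le G\le\tilde\lambda^0(T-\tilde T)$, and $T=\tilde T$ forces equal times and equal controls. Thus every extremal near $z^*$ is the unique minimizer in one fixed neighborhood. So $z^*$ is a strict local minimizer and an isolated extremal, and Theorems~\ref{th:main}, \ref{th:round} and~\ref{th:rate} apply in full.

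\section{Conclusion}\label{sec:conclusion}
Convergence to a local minimizer of the standard transcription does not imply that the motion is nearly time-optimal, even locally and on arbitrarily fine grids. The contact force at a corner may do work, and this locks the passage times. A linear bound on the change of the separating hyperplanes removes the defect, so that FSLP yields Pontryagin extremals in the limit of fine grids. This guarantee is of first order and includes abnormal extremals. We have not determined how often a solver reaches a pinned minimizer from a distant initial guess, nor whether the crane instance of \cite{Kiessling} satisfies Assumption~\ref{as:reg}.

\end{document}
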